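# Performance Limits of Gaussian-likelihood Filters for Bayesian Tracking in One-bit Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum-likelihood filter replaces the likelihood of the current measurements by a Gaussian function and then applies a Kalman update. We ask how accurate such a filter can be when the Gaussian is chosen by an arbitrary time-invariant rule from the current measurements. We consider a stationary scalar Gauss-Markov state, with variance $P$ and process noise variance $R$, observed by $N$ identical one-bit sensors with Gaussian noise of variance $\sigma^2$. We prove a lower bound on the mean square error of every such filter. When $R$ is below a fixed negative power of $N$, we construct a filter attaining the bound, up to constants in the exponent. The best error is then $N^{-\sigma^2/P}$, reduced by a factor exponential in $\min\{\sqrt N,(\log 1/R)^{1/3}\}$. We also find a phase transition in the number of sensors needed to stay within a bounded factor of the Bayesian error as $R\to0$. This number is $R^{-P/(2\sigma^2-P)+o(1)}$ if $P<\sigma^2$, and is exponential in $1/R$ if $P>\sigma^2$.

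**Keywords:** sensor networks, Bayesian tracking, quantization, lower bounds, rational approximation.

## 1. INTRODUCTION

Many sensor networks use a large number of coarse sensors in place of a few accurate ones. When such a network tracks a state with linear dynamics, the difficulty of Bayesian tracking lies in the measurement update. The maximum-likelihood (ML) filter of [Wang et al., 2012] reduces each snapshot of measurements to an estimate and a covariance, and passes this pair to a Kalman filter. The reduction does not use the state of the tracker, so the network can carry it out on its own.

In [Marelli and Fu, 2014], and in the journal version [Marelli et al., 2015], the ML filter is shown to approach the Bayesian tracker as the number of sensors grows, with the dynamics held fixed. Related consistency results hold for the discriminative Kalman filter [Burkhart et al., 2020], and for Gaussian approximations which use the prior [Koyama et al., 2010, Lee et al., 2025]. Slowly varying states are studied in [Stein et al., 2015], through Bayesian Cramér-Rao bounds for one-bit data, and in [Banerjee and Gurvich, 2025], for additive non-Gaussian noise. In static problems, local bias is known to limit the averaging of local estimates [Shamir et al., 2014]. However, the ML pair is only one choice of Gaussian approximation. These results do not say how much could be gained by debiasing it, reweighting it, or tuning it to the dynamics.

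In this paper we answer this question for the scalar version of the network simulated in [Marelli and Fu, 2014]. We give a non-asymptotic lower bound covering every time-invariant choice of the Gaussian, and a construction matching it for sufficiently slow states. To our knowledge, no earlier lower bound separates this whole class from the Bayesian tracker. The obstruction is sensor saturation. We show that an accurate filter must encode a rational approximation of the inverse normal distribution function, and that the dynamics limit the usable degree.

Several ingredients have precedents. Exponentially clustered poles go back to [Newman, 1964], and Lemma 8 is an elementary estimate in the spirit of the theory of Markov functions [Gonchar, 1978]. The link between bias and polynomial approximation is used in [Paninski, 2003], and that between finite memory and rational functions in [Mossel and Peres, 2005]. A representation like that of Lemma 7 is given for the inverse gamma function in [Uchiyama, 2012].

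Section 2 describes the problem and Section 3 states the results. Section 4 proves the lower bound. Section 5 gives the construction and completes the proofs, and Section 6 concludes. Auxiliary lemmas appear in the Appendix.

*Notation:* $\Phi$ is the standard normal distribution function, and $|y|$ is the number of ones in a binary word $y$. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the parameter $\beta$ defined below. We write $u\asymp v$ if $cv\le u\le Cv$.

## 2. PROBLEM DESCRIPTION

Consider the stationary state
$$x_{t+1}=ax_t+w_t,\qquad x_t\sim\mathcal N(0,P),\qquad w_t\sim\mathcal N(0,R),$$
with $1/2\le a<1$ and $R=P(1-a^2)$. This process is time-reversible. There are $N\ge2$ sensors, and Sensor $n$ reports
$$y_{n,t}=\mathbf 1\{x_t+v_{n,t}\ge0\},\qquad v_{n,t}\sim\mathcal N(0,\sigma^2).$$
All noises are independent. Let $Y_t=(y_{1,t},\dots,y_{N,t})$. We normalize $\sigma=1$ and fix
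$$\beta=\sigma^2/P.$$
Up to relabeling bits, this is the model of [Marelli and Fu, 2014, Sec. 5] in dimension one.

**Definition 1.** A *Gaussian-likelihood (GL) filter* is given by two maps $J:\{0,1\}^N\to[0,\infty)$ and $m:\{0,1\}^N\to\mathbb R$. With $J_t=J(Y_t)$ and $m_t=m(Y_t)$, it replaces the likelihood of $Y_t$ by $\exp(-J_t(x-m_t)^2/2)$. Its estimate $\mu_t$ and precision $\Lambda_t$ start from $\mu_0=0$ and $\Lambda_0=1/P$, and evolve as follows.

*Prediction:*
$$\Lambda_t^-=\Lambda_{t-1}/(a^2+R\Lambda_{t-1}).$$

*Update:*
$$\Lambda_t=\Lambda_t^-+J_t,\qquad \Lambda_t\mu_t=a\Lambda_t^-\mu_{t-1}+J_tm_t.$$

The maps may depend on $N$, $R$ and $P$ in any way, and need not be symmetric in the sensors. The class contains the ML filter, with any fixed Gaussian (or a skipped update) assigned to the two words for which the ML estimate does not exist. It also contains the discriminative Kalman filter whenever its precision increments are positive.

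We measure a tracker $\hat x_t$ by its mean square error
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E(\hat x_t-x_t)^2.$$
Our upper bounds also hold with $\limsup$. Let $\mathcal E_B$ be the error of the Bayesian tracker $\mathbb E[x_t|Y_1,\dots,Y_t]$, and let $\mathcal E_G$ be the infimum of the errors of all GL filters. Our goal is to determine $\mathcal E_G$ and compare it with $\mathcal E_B$.

## 3. MAIN RESULTS

Define
$$\varepsilon_N=N^{-\beta}(\log N)^{(\beta-3)/2},\qquad \tau=\frac1{R\log N},\qquad \Theta=\min\left\{\sqrt N,\ (\log(2+\tau))^{1/3}\right\}.$$
Here $\varepsilon_N$ is the order of the error that saturation causes in a single snapshot, and $\tau$ is the time scale of the state near the saturation level.

**Theorem 2.** In the system of Section 2:

(a) For all $N$ and $R$,
$$\mathcal E_G\ge c\,\varepsilon_Ne^{-C\Theta}.$$

(b) If $\alpha>\max\{\beta,2\beta-1\}$ and $R\le N^{-\alpha}$, then, with constants depending also on $\alpha$,
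$$\mathcal E_G\le C\varepsilon_Ne^{-c\Theta}.$$

The next result gives the resulting cost in sensors.

**Theorem 3.** In the system of Section 2:

(a) If $P>\sigma^2$, then for all $N$ and $R$,
$$c(1+\tau)^c\le\mathcal E_G/\mathcal E_B\le C(1+\tau).$$
Hence the ratio is bounded on a family of pairs $(N,R)$ if and only if $R\log N$ is bounded away from zero on it.

(b) If $P<\sigma^2$, fix $\eta>0$. The ratio $\mathcal E_G/\mathcal E_B$ is bounded on $N\ge R^{-1/(2\beta-1)-\eta}$. It tends to infinity as $R\to0$, uniformly on $N\le R^{-1/(2\beta-1)+\eta}$.

**Remark 4.** For fixed $N$, no GL filter has error below $e^{-C\sqrt N}$, however slow the state is. Reaching an error $e^{-c\sqrt N}$ with large $N$ requires $\log(1/R)$ of order at least $N^{3/2}$. In contrast, for $\beta\ne1$, Lemma 10 shows that $\mathcal E_B$ decays as a power of $R$. None of this conflicts with [Marelli and Fu, 2014], where $R$ is fixed and $N\to\infty$.

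## 4. THE LOWER BOUND

We show that an accurate filter yields a rational approximation of $\Phi^{-1}$ which is too good to exist. The difficulty is that $J$ and $m$ obey no a priori bounds. Rare words may reset the filter, and the set of words that matter depends on the state.

*Proof of Theorem 2(a).* The proof has seven steps.

**Step 1 (scaling).** Let
$$s=\lceil2\Theta\rceil+1\ge3,\qquad K=s^2,\qquad\delta=e^{-C_0s},$$
where $C_0$ is a large constant. No other constant in the proof depends on $C_0$. If $\tau<\delta^{-100}$, the claim follows from Lemma 10(a). So let $\tau\ge\delta^{-100}$, and suppose that some GL filter has error less than $\delta^{200}\varepsilon_N$. It suffices to reach a contradiction.

Put $\ell^2=\log N+s$ and $X_t=\ell x_t$. Multiply $\mu_t$ and $m$ by $\ell$, and divide $\Lambda_t$ and $J$ by $\ell^2$, keeping their names. Lemma 6 then holds with $R$ replaced by $r=R\ell^2$, and $1/\tau\le r\le\delta^{99}$.

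Let $z(X)=\Phi(X/\ell)/(1-\Phi(X/\ell))$, so that $\mathbb P(Y_t=y|X_t)$ is proportional to $z(X_t)^{|y|}$. Consider the interval
$$U=\{X:e^{-4s}\le Nz(X)\le e^{-s}\}.$$
By Mills' ratio, on $U$ we have $|X|\asymp\ell^2$, $(\log z)'\asymp1$ and $(1-a)|X|\le Cr$. Thus the length $|U|$ is of order $s$. On $U$, the density of $X_t$ is at least $e^{-Cs}\ell^2\varepsilon_N$, and its logarithmic derivative is bounded.

For $0\le i\le M=s^3$, define $\xi_i\in U$ by
$$z(\xi_i)=z_i=N^{-1}e^{-3s+i/K}.$$

**Step 2 (localization).** Let $n_*=\lfloor\delta^{60}/r\rfloor$. Choose a very long horizon on which the average error is below the assumed bound. Move the time origin to an independent uniformly distributed time in it, more than $n_*$ steps from its ends. For any interval $I\subset[\xi_i-2\delta,\xi_i+2\delta]$ of length $\delta$, the density bound gives
$$\mathbb E[(\mu_t-X_t)^2\mid X_0\in I]\le\delta^{190},\qquad0\le t\le n_*.\tag{1}$$

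Consider the event that $|X_t-X_0|\le\delta^{20}$ and $|Y_t|\le K$ for all $|t|\le n_*$. Given $X_0\in I$, it has probability at least $1-C\delta^{20}$. For the first requirement this follows from (A.6). The second is void if $K\ge N$. Otherwise $s^3\ge8\log\tau$, and each of the at most $3\tau$ times violates it with probability at most $e^{-sK}\le\tau^{-8}$.

Let $\mathbb P_I$ be the law conditioned on this event and on $X_0\in I$. From now on, all sums over words are restricted to $|y|\le K$. Under $\mathbb P_I$, the words are independent given the origin and the state path, and
$$\mathbb P_I(Y_t=y\mid X)\asymp z_i^{|y|}\quad(|t|\le n_*),\qquad \mathbb E_I(\mu_t-X_0)^2\le C\delta^{40}\quad(0\le t\le n_*).\tag{2}$$

Define $h_i>0$ and $\gamma_i$ by
$$\gamma_i=rh_i=\sum_yz_i^{|y|}\min\{1,J(y)/h_i\},$$
or put $h_i=\gamma_i=0$ if $J$ vanishes on all these words. They represent the typical precision and forgetting rate of the filter near $\xi_i$. Both are nondecreasing in $i$, and $\gamma_i\le(1+z_i)^N\le e$. Let
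$$D_i=\gamma_ih_i=\sum_yz_i^{|y|}\min\{J(y),h_i\}.$$
Apply the inequalities of Markov and Chebyshev to $\sum_t\min\{1,J_t/h_i\}$. For a sum over any $j$ times in $[-n_*,n_*]$, they give
$$\mathbb P_I\Big(\sum J_t>h_i\Big)\le Cj\gamma_i,\qquad \mathbb P_I\Big(\sum J_t<h_i\Big)\le\frac C{j\gamma_i}.\tag{3}$$
In Steps 3–5 we fix $i$ and write $h,\gamma$ for $h_i,\gamma_i$.

**Step 3 (the filter cannot forget slowly).** We claim that
$$\gamma\ge1/(\delta n_*).\tag{4}$$
Suppose not, and let $j=\lfloor\delta^2n_*\rfloor$ and $n=\lfloor\delta^3n_*\rfloor$. Then $h\le1/(rj)$. By (3) and Lemma 6, with probability at least $1-C\delta$ we have $\Lambda_t\le3/(rj)$ for all $1\le t\le n$. On this event $rn\Lambda_t\le C\delta$. Also $\Lambda_t\le2\Lambda_n$, because $1/\Lambda_n\le1/\Lambda_t+rn$.

Let $\Delta=X_{n+1}-X_0$, and apply (A.3) with reference value $\bar x=(X_0+X_{n+1})/2$. We obtain
$$\Big|S_n-\tfrac12(\Lambda_n+a\Lambda_1^-)\Delta\Big|\le C\Lambda_n\Big(|\mu_0-X_0|+|\mu_n-X_{n+1}|+\frac\delta n\sum_{t=1}^n|d_t|+rn\Big).$$
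Since $rn\asymp\delta^{63}$, (1) and (A.6) show that the last bracket has mean at most $C\delta\sqrt{rn}$, given $X_0\in I$. Given $X_0$, the increment $\Delta$ is Gaussian with variance at least $rn/2$. Therefore
$$\mathbb P(S_n\Delta>0\mid X_0\in I)\ge1-C\sqrt\delta.$$
The same holds given $X_0,X_{n+1}\in I$, because $\mathbb P(X_{n+1}\notin I\mid X_0\in I)\le C\delta$.

Now reverse time by $t\mapsto n+1-t$. This preserves the joint law of states and words, the event $\{X_0,X_{n+1}\in I\}$, and the sum $S_n=\sum_{t=1}^nJ_t(m_t-\bar x)$. It changes the sign of $\Delta$. So the conditional probability of $S_n\Delta>0$ is at most $1/2$. This contradiction proves (4).

**Step 4 (influential words are rare).** Define
$$W(y)=J(y)\left(1+|m(y)-\xi_0|/|U|\right).$$
Call $y$ *heavy* if $W(y)>h$, and *light* otherwise. For $X\in U$,
$$|U|(W-2J)\le J|m-X|\le|U|W.\tag{5}$$
By considering the cases $J\ge h/3$ and $J<h/3$, we see that heavy words satisfy
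$$\frac{J|m-X|}{h+J}\ge c\min\{1,|m-X|\}.\tag{6}$$
We claim that
$$H_i:=\sum_{W(y)>h_i}z_i^{|y|}\le\delta^{30}\gamma_i.\tag{7}$$

One of $[\xi_i-2\delta,\xi_i-\delta]$ and $[\xi_i+\delta,\xi_i+2\delta]$ is at distance at least $\delta$ from $m(y)$ for a set $\mathcal H$ of heavy words carrying at least half of $H_i$. Take it as $I$. Let
$$n=\max\{1,\lfloor c_0/(\gamma+H_i)\rfloor\},$$
with $c_0$ a small constant. Then $n\le n_*$ by (4), and $rnh=n\gamma\le C$. Use the reference value $\bar x=X_0$ in Lemma 6. For $1\le u\le n$, let $S_t^u$ be the sum $S_t$ with its $u$-th term, if present, omitted. Let $\mathcal G_u$ be the event that

- (i) $ch\le\Lambda_1^-\le Ch$ and $|d_0|\le\delta^{10}$;
- (ii) the words $Y_t$, for $1\le t\le n$ and $t\ne u$, are light, and their values of $J$ add up to at most $h$;
- (iii) $|S_n^u|+n^{-1}\sum_{t=1}^n|S_t^u|\le\delta^{10}h$.

We first show that $\mathbb P_I(\mathcal G_u)\ge1/2$. Use the two bounds in (A.1) with $j=\lceil C/\gamma\rceil$ and $j=\lceil c/\gamma\rceil$, respectively. By (2)–(4), (i) then has probability at least $0.9$, for suitable constants. If $n=1$, (ii) and (iii) are void. If $n>1$, then with probability at least $0.9$ all $n$ words are light and $\sum_{t=1}^nJ_t\le h$. When this and (i) hold, $\Lambda_t\le Ch$ for $1\le t\le n$, and (A.3) gives
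$$|S_t|\le Ch\Big(|d_0|+|d_t|+\frac1n\sum_{k=1}^n|d_k|+rn\Big).\tag{8}$$
The bracket has mean at most $C\delta^{20}$. Since the omitted term equals $S_u-S_{u-1}$, requiring (iii) removes a probability of at most $C\delta^{10}$.

The event $\mathcal G_u$ does not involve $Y_u$. Hence, by (2),
$$\mathbb P_I(\mathcal G_u,\ Y_u=y)\ge cz_i^{|y|}.$$
Consider this event for $y\in\mathcal H$. On it, $1/\Lambda_t^-\le1/\Lambda_1^-+rn\le C/h$ for $1\le t\le n$. By (ii) and (A.5), $\phi_u\Lambda_u\ge c$, while $\Lambda_u\le Ch+J(y)$. So (6) gives $|\phi_u\zeta_u|\ge c\delta$. Summation by parts and (A.5) give
$$\Big|\sum_{t\ne u}\phi_t\zeta_t\Big|\le\frac{|S_n^u|}{\Lambda_n}+2r\sum_{t<n}|S_t^u|\le C\delta^{10}.$$
The other two terms of (A.4) are at most $\delta^{10}$ and $Crn$ in absolute value. Thus $|d_n|\ge c\delta$.

These events are disjoint for distinct pairs $(u,y)$, since $u$ is the only time with a heavy word. Adding their probabilities and using (2), we get $nH_i\le C\delta^{38}$. As $n\ge c/(\gamma+H_i)$, (7) follows.

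**Step 5 (the light words have almost no drift).** We claim that there is $X_i'$ with $|X_i'-\xi_i|\le3\delta$ and
$$\Big|\sum_{W(y)\le h_i}z(X_i')^{|y|}J(y)\,(m(y)-X_i')\Big|\le Cs\delta^2D_i.\tag{9}$$

Now take $n=\lceil1/\gamma\rceil$, and condition $\mathbb P_I$ further on $Y_1,\dots,Y_n$ being light. By (7), this event has probability at least $1/2$ given any state path. The words remain conditionally independent.

By (3) and (A.1) with $j=\lceil\delta^4/\gamma\rceil$, we have $\Lambda_1^-\le3h\delta^{-4}$ except with probability $C\delta^4$. Also $\sum_{t=1}^nJ_t$ has mean at most $Ch$. So $\max_{1\le t\le n}\Lambda_t\le Ch\delta^{-4}$ except with probability $C\delta^4$, and then (8) holds with an extra factor $\delta^{-8}$. Consequently $Z=S_n/h$ satisfies $|Z|\le\delta^4$ except with probability $C\delta^4$.

Fix a state path for which this last bound holds conditionally. By (5), $Z$ is then a sum of independent terms bounded by $Cs$, so
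$$\mathbb EZ^4\le C\big((\mathbb EZ^2)^2+s^2\,\mathbb EZ^2\big).$$
The Cauchy-Schwarz inequality gives $\mathbb EZ^2\le\delta^8+C\delta^2(\mathbb EZ^4)^{1/2}$. Together these yield $|\mathbb EZ|\le(\mathbb EZ^2)^{1/2}\le Cs\delta^2$.

On the other hand, $\mathbb ES_n=\sum_{t=1}^n\Psi(X_t)$, where
$$\Psi(X)=\frac{\sum_{\rm light}z(X)^{|y|}J(y)(m(y)-X_0)}{\sum_{\rm light}z(X)^{|y|}}.$$
By the intermediate value theorem, $\mathbb ES_n=n\Psi(X_i')$ for some $X_i'$ within $\delta^{20}$ of $X_0$. The denominator of $\Psi$ is at most $e$, and $h/n\le D_i$. Replacing $X_0$ by $X_i'$ in the numerator costs at most $C\delta^{20}D_i$. This proves (9).

**Step 6 (one set of words serves for all $i$).** The range of summation in (9) depends on $i$, and we now remove this dependence. Since $z_j^{|y|}\le ez_{j-1}^{|y|}$, (7) gives
$$\sum_{W(y)>h_{j-1}}z_j^{|y|}\min\{W(y),h_j\}\le eh_jH_{j-1}\le\delta^{29}D_j.\tag{10}$$
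Fix $0\le k\le K$ and put $F_i=D_iz_i^{-k}$. We claim that
$$F_j\le2\max\{F_i,F_{i'}\},\qquad i<j<i'.\tag{11}$$
Let $l$ maximize $F$ on $\{i,\dots,i'\}$. We may assume $l>i$. Define
$$G_q=\sum_{W(y)\le h_{l-1}}J(y)z_q^{|y|-k}.$$
Then $G_q\le F_q$ for $q\ge l-1$. By (10),
$$G_l\ge(1-\delta^{29})F_l\ge(1-\delta^{29})G_{l-1}.$$
The sequence $G_q$ is log-convex, so all later ratios $G_{q+1}/G_q$ are also at least $1-\delta^{29}$. Hence $F_{i'}\ge(1-\delta^{29})^{M+1}F_l\ge F_l/2$, which proves (11).

For $1\le j\le M$ and $0\le k\le K$, consider the class of words with $h_{j-1}<W(y)\le h_j$ and $|y|=k$. Define its relative mass at $i$ as
$$D_i^{-1}\sum z_i^kW(y)=F_i^{-1}\sum W(y),$$
with sums over the class. By (10), this is at most $\delta^{29}$ at $i=j$. By (11), it is therefore at most $2\delta^{29}$ either for all $i<j$, or for all $i\ge j$. Keep the class in the first case, and discard it otherwise.

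Let $\mathcal L$ consist of the kept classes and the words with $W\le h_0$. It differs from $\{W\le h_i\}$ only by kept classes with $j>i$ and discarded classes with $j\le i$. Their total relative mass at $i$ is at most $2M(K+1)\delta^{29}\le\delta^{28}$.

**Step 7 (contradiction).** Define
$$\mathcal A(z)=\sum_{y\in\mathcal L}J(y)m(y)z^{|y|},\qquad \mathcal B(z)=\sum_{y\in\mathcal L}J(y)z^{|y|}.$$
By (7) and Step 6, $\mathcal B(z(X_i'))\ge cD_i$. Then (5), (9) and Step 6 give
$$\left|\frac{\mathcal A(z(X_i'))}{\mathcal B(z(X_i'))}-X_i'\right|\le Cs\delta^2\le\delta,\qquad0\le i\le M.$$
Substitute $z=p/(1-p)$. We obtain a ratio of polynomials in $p$, of degree at most $K$, which approximates $\Phi^{-1}$ within $\delta/\ell$ at the points $p_i=\Phi(X_i'/\ell)$.

Taking indices which are multiples of $\lfloor M/(2K+1)\rfloor$, we find $2K+2$ of these points whose logarithms are separated by $c/s$. Lemma 8 now gives $\delta/\ell\ge cK^{-3}e^{-Cs}/\ell$. This is false if $C_0$ is large enough. ∎

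## 5. A FILTER ATTAINING THE BOUND

The construction uses the precision $J$ as the denominator of a rational approximation. Let
$$\lambda=N\Phi(-|x_t|),\qquad V_N=\mathbb E\min\{1,1/\lambda\}.$$

**Theorem 5.** If $N\ge4$ and $s\ge0$ is an integer with $8s^2\le N$, then
$$\mathcal E_G\le C\varepsilon_N(\log N)e^{-cs}+Ce^{Cs^3}\min\{V_N,\sqrt{RV_N}\}.$$

*Proof.* In Steps 1–3 we condition on $x_t=x$ and write $p=\Phi(x)$.

**Step 1 (polynomial part).** Expanding the kernel of Lemma 7 in geometric series gives
$$x=\sum_{i\ge1}\alpha_i\big(p^i-(1-p)^i\big),\qquad \alpha_i=\int_0^\infty\frac{\omega(u)\,du}{(1+u)^{i+1}}\le\frac Ci.$$
Set aside a main group of $n=\lfloor N/2\rfloor$ sensors. Let $U_i^1$ and $U_i^0$ be the fractions of its $i$-element subsets reporting only ones and only zeros, respectively. Put
$$m^\circ=\sum_{i=1}^{n-1}\alpha_i(U_i^1-U_i^0).$$
The variance of a U-statistic of order $i$ is at most $i/n$ times that of its kernel [Hoeffding, 1948]. Hence
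$$\sqrt{\operatorname{Var}m^\circ}\le\frac C{\sqrt n}\sum_{i<n}i^{-1/2}e^{-i\lambda/(2N)}\le C\min\{1,\lambda^{-1/2}\}.$$
Summing the remainder of the series gives
$$x=\mathbb Em^\circ-(1-p)^nF(p)+p^nF(1-p),\qquad F(p)=\int_0^\infty\frac{\omega_n(u)}{p+u}\,du,$$
where $\omega_n(u)=\omega(u)(1+u)^{-n}\le C/(1+nu)$.

**Step 2 (poles).** On each interval $[2^j/n,2^{j+1}/n]$, for $-s\le j<s$, take the $s$-point Gauss quadrature for the weight $\omega_n$. This gives $2s^2$ nodes $u_k$ and weights $b_k>0$, with $\sum_kb_k/u_k\le Cs$. Let $\tilde F(p)=\sum_kb_k/(p+u_k)$.

The expansion of $1/(p+u)$ about the midpoint of an interval has ratio at most $1/3$, and the quadrature is exact up to degree $2s-1$. So each interval contributes an error of at most $C9^{-s}$. Adding the two omitted ranges of $u$,
$$|F(p)-\tilde F(p)|\le C2^{-s}+C\log\big(1+2^{-s}/(np)\big).\tag{12}$$

**Step 3 (the maps $J$ and $m$).** Assign to each node two new groups of $n'=\lfloor N/(8s^2)\rfloor$ sensors, all groups being disjoint. (If $s=0$ there are no nodes.) From the first group form
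$$B_k=1-\frac{\mathbf 1\{\text{all bits are }0\}}{(1+u_k)^{n'}},\qquad G_k=\sum_{i=0}^{n'-1}\frac{\mathbf 1\{\text{the first }i\text{ bits are }0\}}{(1+u_k)^{i+1}}.$$
Geometric summation gives
$$\mathbb EG_k=\frac{\mathbb EB_k}{p+u_k},\qquad0\le\frac{G_k}{B_k}\le\frac1{u_k},\qquad e^{-Cs}\le B_k\le1.$$
Form $B_k'$ and $G_k'$ from the second group, with zeros and ones exchanged. For a constant $\bar J>0$, define
$$J=\bar J\prod_kB_kB_k',\qquad m=m^\circ-U_n^0\sum_k\frac{b_kG_k}{B_k}+U_n^1\sum_k\frac{b_kG_k'}{B_k'}.$$
Then $\bar J/L\le J\le\bar J$, with $L=e^{Cs^3}$. By independence of the groups,
$$g(x):=\frac{\mathbb E[Jm|x]}{\mathbb E[J|x]}=\mathbb Em^\circ-(1-p)^n\tilde F(p)+p^n\tilde F(1-p),$$
and
$$\mathbb E[(m-g(x))^2|x]\le CL\min\{1,1/\lambda\}.\tag{13}$$

Let $\theta=\min\{1,\beta/4\}$. By (12), $|g(x)-x|\le C2^{-\theta s}(1+\lambda^{-\theta})e^{-\lambda/3}$. Averaging over the state with Lemma 9,
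$$\mathbb E(g(x_t)-x_t)^2\le C\varepsilon_N(\log N)e^{-cs}.\tag{14}$$

Next, $g'=\mathbb E[J(m-g)\,\partial_x\log\mathbb P(Y|x)]/\mathbb EJ$, and the Fisher information of $Y$ is at most $C\lambda(1+x^2)$. So (13) gives $g'(x)^2\le CL^3(1+x^2)$. Expanding $g$ in Hermite polynomials and using $1-a^{jk}\le jk(1-a)$, we obtain
$$\mathbb E(g(x_{t+j})-g(x_t))^2\le2jR\,\mathbb Eg'(x_t)^2\le CL^3jR.\tag{15}$$

**Step 4 (tracking error).** If $R\ge V_N$, let $\bar J\to\infty$. Since $\Lambda_t^-\le1/R$, we have $\mu_t\to m_t$ uniformly, and (13)–(14) give the result.

Otherwise, let $\gamma=\sqrt{R/V_N}\in[R,1)$ and $\bar J=\gamma^2/R$. By (A.1) with $j=\lceil c/\gamma\rceil$, after a finite transient we have
$$c\gamma/L\le R\Lambda_t\le C\gamma.$$
By (A.2), $\rho_t\le e^{-\kappa}$ with $\kappa=c\gamma/L$. Apply (A.4) from the end of the transient to time $T$, with reference value $g(x_T)$. Then $\phi_t\le C(R/\kappa)e^{-\kappa(T-t)}$. Apart from an initial term which vanishes as $T\to\infty$, $\mu_T-g(x_T)$ equals
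$$\sum_t\phi_tJ_t(m_t-g(x_t))+\sum_t\phi_tJ_t(g(x_t)-g(x_T))-(1-a)g(x_T)\sum_t\phi_t\Lambda_t^-.$$

The first term is $Z_T/\Lambda_T$, where $Z_t=\rho_{t-1}Z_{t-1}+J_t(m_t-g(x_t))$. The last summand has zero mean given the state path and the earlier words. So (13) gives $\mathbb EZ_T^2\le C\bar J^2LV_N/\kappa$, and the first term has mean square at most $CL^4\gamma V_N$.

By Minkowski's inequality and (15), the second term has mean square at most $CL^8R/\gamma$. The third has mean square at most $CL^4(R/\gamma)^2\le CL^4R/\gamma$. Since $\gamma V_N=R/\gamma=\sqrt{RV_N}$, the result follows from (14). ∎

We can now complete the proofs of the main results. We use that $\mathbb E\,\Phi(-|x_t|)^{-b}<\infty$ for $b<\beta$. This gives $V_N\le C_bN^{-b}$ whenever $0<b\le1$ and $b<\beta$.

*Proof of Theorem 2(b).* The case $N<4$ is trivial, since $\mathcal E_G\le P$. We have $\alpha+\min\{1,\beta\}>2\beta$, so $\sqrt{RV_N}\le C\varepsilon_NR^\kappa$ for some $\kappa>0$. Take $s=\lfloor c_1\Theta\rfloor$ in Theorem 5, with $c_1$ so small that $8s^2\le N$ and $e^{Cs^3}\le CR^{-\kappa/2}$. The second term is then at most $C\varepsilon_NR^{\kappa/2}\le C\varepsilon_Ne^{-\Theta}$. In the first term, the factor $\log N$ is absorbed by the exponential, because $\Theta\ge c(\log N)^{1/3}$. ∎

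*Proof of Theorem 3.* (a) The upper bound follows from Lemma 10(a) and (b). The lower bound is trivial for $\tau<1$. For $\tau\ge1$, Theorem 2(a) and Lemma 10(b) give $\mathcal E_G/\mathcal E_B\ge c\tau^ce^{-C\Theta}$, and $\Theta\le(\log(2+\tau))^{1/3}$.

(b) Here $V_N\le C/N$. In the first range, $\varepsilon_N\log N\le C_\eta\min\{1/N,\sqrt{R/N}\}$. So Theorem 5 with $s=0$ and Lemma 10(a) bound the ratio. In the second range, for small $R$ we have $NR\le1$, and Theorem 2(a) gives $\mathcal E_G\ge N^{-\beta}R^{o(1)}$. By Lemma 10(c),
$$\mathcal E_G/\mathcal E_B\ge(RN^{2\beta-1})^{-1/2}R^{o(1)}\ge R^{-\eta(2\beta-1)/2+o(1)}\to\infty.\qquad∎$$

## 6. CONCLUSION

For a scalar state observed by identical one-bit sensors, we determined how far the ML filter can be improved by changing its Gaussian approximation. For sufficiently slow states, the best error is known up to the constants in Theorem 2. When the state variance exceeds the sensor noise variance, every time-invariant choice needs exponentially many sensors in $1/R$ to remain comparable with the Bayesian tracker. The bounds do not apply to updates whose Gaussian depends on the predicted state. The sensor threshold at $P=\sigma^2$, vector states and unequal sensors are not treated here.

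## Appendix A. LEMMAS

**Lemma 6.** For every GL filter, $\Lambda_{t+1}^-\le\Lambda_t$ and $1/\Lambda_{t+1}^-\le1/\Lambda_t+R$. For $j\ge1$ with $(j-1)(1-a^2)\le1/2$,
$$\frac1{\Lambda_t^-}\le\Big(\sum_{k=t-j}^{t-1}J_k\Big)^{-1}+Rj,\qquad\Lambda_t^-\le\frac2{Rj}+\sum_{k=t-j+1}^{t-1}J_k.\tag{A.1}$$
The factor $\rho_t=a/(a^2+R\Lambda_t)$ satisfies
$$R\Lambda_t/2\le1/\rho_t-1\le2R\Lambda_t.\tag{A.2}$$
For any time origin and any reference value $\bar x$, let $d_t=\mu_t-\bar x$, $\zeta_t=J_t(m_t-\bar x)$ and $S_n=\sum_{t=1}^n\zeta_t$. Then
$$S_n=\Lambda_nd_n-a\Lambda_1^-d_0+\sum_{t=1}^{n-1}(1-\rho_t)\Lambda_td_t+(1-a)\bar x\sum_{t=1}^n\Lambda_t^-,\tag{A.3}$$
$$d_n=a\phi_1\Lambda_1^-d_0+\sum_{t=1}^n\phi_t\zeta_t-(1-a)\bar x\sum_{t=1}^n\phi_t\Lambda_t^-,\tag{A.4}$$
where $\phi_t=\rho_t\cdots\rho_{n-1}/\Lambda_n$ satisfies
$$\phi_t\Lambda_t=\prod_{k=t+1}^n\frac a{1+J_k/\Lambda_k^-}\le1,\qquad0\le\phi_{t+1}-\phi_t\le2R.\tag{A.5}$$

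*Proof.* The prediction map $\Lambda\mapsto\Lambda/(a^2+R\Lambda)$ fixes $1/P$, and is increasing and 1-Lipschitz on $[1/P,\infty)$. In particular $\Lambda_t\ge1/P$. Its $j$-th iterate is at most $1/(R\sum_{k<j}a^{2k})\le2/(Rj)$, which gives the second bound in (A.1). The first follows by induction, because the variance update $v\mapsto v/(1+Jv)$ is increasing and 1-Lipschitz.

Inequality (A.2) follows from $R\Lambda_t\ge1-a^2\ge2a(1-a)$ and $a\ge1/2$. Finally,
$$\Lambda_td_t=\rho_{t-1}\Lambda_{t-1}d_{t-1}+\zeta_t-(1-a)\bar x\Lambda_t^-,\qquad\rho_{t-1}\Lambda_{t-1}=a\Lambda_t^-.$$
Summing gives (A.3), and iterating gives (A.4) and the product in (A.5). Also $\phi_{t+1}-\phi_t=\phi_t(1/\rho_t-1)\le2R\phi_t\Lambda_t$. ∎

**Lemma 7.** There is a positive continuous function $\omega$ on $(0,\infty)$ such that
$$\Phi^{-1}(p)=\int_0^\infty\Big(\frac1{1-p+u}-\frac1{p+u}\Big)\omega(u)\,du,\qquad0<p<1.$$
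It satisfies $\omega(u)\le C\sqrt{1+u}$ for all $u$, and $\omega(u)\ge c(\log1/u)^{-1/2}$ for $u\le1/2$.

*Proof.* Integration by parts gives, as $|z|\to\infty$ uniformly in $\operatorname{Re}z\le0$,
$$\Phi(z)/\Phi'(z)=\int_0^\infty e^{zv-v^2/2}\,dv=-(1+o(1))/z.$$
A symmetric estimate holds for $1-\Phi$ in $\operatorname{Re}z\ge0$. Continue $f=\Phi^{-1}$ analytically by the equation $f'=1/\Phi'(f)$. Since $\Phi(f(p))=p$, for large $|f|$ we have
$$|ff'|\le C/\min\{|p|,|1-p|\}.$$
So $f$ cannot blow up along a path avoiding $0$ and $1$. It therefore extends to the plane cut along $(-\infty,0]$ and $[1,\infty)$, up to both sides of the open cuts, with
$$|f|^2\le C\big(1+|\log|p||+|\log|1-p||\big).$$

Because $\Phi(\mathbb R)=(0,1)$, $f$ takes no real value in the upper half-plane or on the upper side of the negative axis. As $f'(1/2)>0$, the function $\omega(u)=\operatorname{Im}f(-u+\mathrm i0)/\pi$ is positive. Cauchy's formula for $f(p)-f(1-p)=2f(p)$ gives the representation.

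Finally, let $u\to0$. Along $p=ue^{\mathrm i\vartheta}$, $0\le\vartheta\le\pi$, the value of $f$ moves by $O(1/|f(u)|)$, and
$$df/d\vartheta=\mathrm i\,\Phi(f)/\Phi'(f)=\mathrm i\,(1+o(1))/|f(u)|.$$
Hence $\omega(u)\sim1/|f(u)|\sim(2\log1/u)^{-1/2}$, and both bounds follow. ∎

**Lemma 8.** Let $n=2K+2$ and $0<p_1<\dots<p_n\le1/4$, with $\log(p_{i+1}/p_i)\ge\eta$. Let $A,B$ be real polynomials of degree at most $K$, with $B(p_i)\ne0$ for all $i$. Then
$$E:=\max_i\left|\Phi^{-1}(p_i)-\frac{A(p_i)}{B(p_i)}\right|\ge\frac{c\,e^{-\pi^2/\eta}}{n^3\sqrt{\log(1/p_1)}}.$$

*Proof.* Let $Q(p)=\prod_i(p-p_i)$ and $T=B^2$. By Lemma 7 and the partial fraction expansion of $T/Q$,
$$\sum_i\frac{T(p_i)\Phi^{-1}(p_i)}{Q'(p_i)}=\int_0^\infty\Big(\frac TQ(1+u)+\frac TQ(-u)\Big)\omega(u)\,du\ge\mathcal I,$$
where $\mathcal I=\int_0^\infty(T/Q)(-u)\,\omega(u)\,du>0$. Since $\deg AB\le n-2$, we have $\sum_i(AB)(p_i)/Q'(p_i)=0$. Therefore
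$$\mathcal I\le E\sum_iT(p_i)/|Q'(p_i)|.$$

For each $i$,
$$\prod_{k\ne i}\frac{p_i+p_k}{|p_i-p_k|}\le\exp\Big(\frac2\eta\int_0^\infty\log\coth\frac v2\,dv\Big)=e^{\pi^2/(2\eta)}=:Z.$$
Interpolate $T$ at the nodes $-\theta p_j$, where $1\le\theta\le1+1/n$. The $j$-th Lagrange polynomial has modulus at most $2Z|Q'(p_i)|/|Q'(p_j)|$ at $p_i$. Also $Q(-\theta p_j)\le2ep_jZ|Q'(p_j)|$. Thus
$$\frac{T(p_i)}{|Q'(p_i)|}\le4eZ^2\sum_jp_j\frac TQ(-\theta p_j).$$
Averaged over $\theta$, the right side is at most $4eZ^2n^2\mathcal I/\min_{[p_1,1/2]}\omega$. Summing over $i$, cancelling $\mathcal I$ and using Lemma 7 gives the claim. ∎

**Lemma 9.** Let $\lambda=N\Phi(-|x_t|)$, $j\in\{-1,0,1\}$ and $0\le b_1<\beta<b_2$. Then, with $C$ depending also on $b_1$ and $b_2$,
$$\mathbb E\big[(1+x_t^2)^j\min\{\lambda^{-b_1},\lambda^{-b_2}\}\big]\le C\varepsilon_N(\log N)^{j+1}.$$
Moreover,
$$\mathbb E\Big[\max_{|k|\le n}(x_{t+k}-x_t)^2\,\Big|\,x_t\Big]\le C\big(nR+n^2R^2(1+x_t^2)\big).\tag{A.6}$$

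*Proof.* By Mills' ratio, for $p\le1/2$,
$$\mathbb E\big[(1+x_t^2)^j;\ \Phi(-|x_t|)\le p\big]\asymp p^\beta(\log1/p)^{j+(\beta-1)/2}.$$
The first claim follows by summing over dyadic ranges of $\lambda$. For (A.6), sum the identity $x_{k+1}-x_k=w_k-(1-a)x_k$, and use Doob's inequality, $1-a\le R/P$, and reversibility. ∎

**Lemma 10.**

(a) $\mathcal E_B\ge c\varepsilon_N/(1+\tau)$ and $\mathcal E_B\ge c\min\{1/N,\sqrt{R/N}\}$.

(b) If $\beta<1$, then $\mathcal E_G\le C\varepsilon_N$, and $\mathcal E_B\le C\varepsilon_N\tau^{-c}$ for $\tau\ge1$.

(c) If $\beta>1$ and $NR\le1$, then $\mathcal E_B\le C\sqrt{R/N}$.

*Proof.* (a) Reveal $x_{t-1}$, which makes the earlier words irrelevant. Let $\Phi(-b)=1/(2N)$ and $\eta=\min\{1/b,\sqrt R\}$. The event
$$-b-1/b\le x_t\le-b,\qquad|x_{t-1}-ax_t|\le\sqrt R,\qquad|Y_t|=0$$
has probability at least $c\varepsilon_N\log N$. On it, replacing $x_t$ by $x_t-\eta$ changes the joint density of $(x_{t-1},x_t,Y_t)$ by a bounded factor. Any estimate errs by at least $\eta/2$ at one of these two points. So $\mathcal E_B\ge c\eta^2\varepsilon_N\log N\ge c\varepsilon_N/(1+\tau)$.

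For the second bound, reveal the unquantized measurements. The optimal tracker is then a Kalman filter with $J_t=N$. By (A.1) with $j=\lceil c(RN)^{-1/2}\rceil$, its precision is at most $C(N+\sqrt{N/R})$.

For (b) and (c), we use a pooled estimate. Let $S$ be the number of ones among the $M=nN$ bits of the last $n$ snapshots, and put
$$\hat x^{(n)}=\Phi^{-1}\Big(\frac{S+1}{M+2}\Big),\qquad\Phi(\bar x)=\frac1n\sum_{k=0}^{n-1}\Phi(x_{t-k}).$$
Let $b=\min\{1,\beta\}/2$. A sum $S$ of independent bits with mean $\nu$ satisfies
$$\|\log((S+1)/\nu)\|_4^2\le C\min\{\nu^{-1},\nu^{-b}\}.$$
For $\nu\ge1$ this follows from the fourth central moment of $S$ and $\mathbb P(S<\nu/2)\le e^{-\nu/8}$. For $\nu<1$, the logarithm is at most $S+\log(1/\nu)$.

Apply this bound to $S$ and $M-S$, and note that $\log(\Phi/(1-\Phi))$ has derivative of order $1+|x|$. Given the state path, we get
$$\|\hat x^{(n)}-\bar x\|_4^2\le C\psi_M(\Phi(-|\bar x|)),\qquad\psi_M(p)=\frac{\min\{(Mp)^{-1},(Mp)^{-b}\}}{\log(e/p)}.\tag{A.7}$$
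Now $\psi_M(p)\le C\psi_M(p')$ whenever $p'\le2p$, and at least half of the terms of a nonnegative average are at most twice that average. Hence
$$\mathbb E(\hat x^{(n)}-\bar x)^2\le C\,\mathbb E\psi_M(\Phi(-|x_t|)).$$
This is at most $C\varepsilon_M$ if $\beta<1$, by Lemma 9, and at most $C/M$ if $\beta>1$. Also $\bar x$ lies between the extreme values of the $x_{t-k}$, so (A.6) bounds $\bar x-x_t$.

(c) Take $n=\lceil(NR)^{-1/2}\rceil$. The error of $\hat x^{(n)}$ is at most $C(1/(nN)+nR+n^2R^2)\le C\sqrt{R/N}$.

(b) Taking $m=\hat x^{(1)}$ and a constant $J\to\infty$ gives $\mathcal E_G\le C\varepsilon_N$.

For $\tau\ge1$, let $n=\lceil\tau^{1/3}\rceil$ and $\mathcal F=\{\min\{|Y_t|,N-|Y_t|\}>n\}$. Use $\hat x^{(1)}$ on $\mathcal F$, and $\hat x^{(n)}$ on its complement. With $\theta=(1-\beta)/2$, the inequalities of Markov and Chebyshev give
$$\mathbb P(\mathcal F|x_t)^{1/2}\le(\lambda/n)^\theta,\qquad\mathbb P(\mathcal F^c|x_t)\le Cn\min\{1,1/\lambda\}.$$
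By (A.7), the Cauchy-Schwarz inequality and Lemma 9, the event $\mathcal F$ contributes at most $C\varepsilon_Nn^{-\theta}$ to the error. On $\mathcal F^c$, the term $\hat x^{(n)}-\bar x$ contributes at most $C\varepsilon_{nN}\le C\varepsilon_Nn^{-\beta}$. Given $x_t$, the event $\mathcal F$ is independent of $\bar x$. So by Lemma 9, the term $\bar x-x_t$ contributes at most $C\varepsilon_N(n^2/\tau+n^3/\tau^2)$. Each contribution is at most $C\varepsilon_N\tau^{-c}$. ∎
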